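# How Much Independence Does Almost-Sure Büchi Control Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Symbolic synthesis for stochastic systems uses only the support of the noise, but its almost-sure guarantees presume that the noise values are mutually independent. We ask when $k$-wise independence is enough. We consider discrete-time systems with finitely many inputs, continuous nonsingular dynamics, additive bounded noise with a locally positive density, and an open Büchi target. Policies must keep a margin from the boundary of a compact domain, unless the domain is invariant under all inputs.

We prove that some finite $k$ suffices on the whole domain if and only if there is a *pattern*: a single finite noise word under which every state can be steered to the target. A pattern of length $L$ makes $2L$-wise independence sufficient. Without a pattern, there is a state at which, for every $k$, one $k$-wise independent noise makes all these policies fail with positive probability.

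For systems without inputs, we show that the worst-case satisfaction probability converges exponentially in $k$ to the probability of entering a minimal invariant set that has a pattern. This limit can differ completely from the probability under independent noise. For a noisy tent map, the latter is 1, while the worst case is 0 for every $k$. We also give a symbolic algorithm that synthesizes controllers for $k$-wise independent noise.

## 1 Introduction

A controller for a Büchi specification must bring the system to a target infinitely often. This is often impossible against a worst-case disturbance and possible, with probability one, against a random one. Majumdar, Mallik and Soudjani [11] exploit this difference. Their finite abstraction treats the noise as a fair adversary, and a nested fixed point yields a controller that wins almost surely. The construction needs only the support of the noise, so the guarantee survives large errors in its distribution.

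The guarantee also rests on an assumption about dependence over time. When [11, Sec. 6] specializes to additive noise, it describes the noise values as *pairwise* independent and then writes the system as a controlled Markov process. That step needs mutual independence, which is evidently what is meant and which the sequel [12] assumes. The wording nevertheless raises a question. A statistical test that examines $k$ noise values at a time cannot distinguish $k$-wise from mutual independence. Which almost-sure guarantees need only the former?

For a finite Markov chain driven by a finite noise alphabet, all of them do, once $k$ is large enough. If the target is reachable from every state, one noise word leads all states through it [5], and a second-moment estimate shows that this word recurs. Since the guarantee in [11] comes from a finite abstraction, one might expect the same answer there. It turns out to be false.

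We assume throughout continuous nonsingular dynamics, finitely many inputs, additive bounded noise with a locally positive density, a compact domain and an open target.

Our first contribution is an exact criterion (Theorem 1). It applies to policies that keep a margin from the boundary of the domain, and to all policies if the domain is invariant under every input. Some finite order of independence suffices from all states precisely when a single noise word works for all states. The main step is necessity. If no such word exists, every noise sequence has a *trapped* initial state, from which the target is missed whatever the controller does. We show that $k$-wise independent noise can put the system exactly on the state that is trapped for the noise still to come.

Our second contribution is a formula for the limiting worst-case probability in systems without inputs (Theorem 2). On each minimal invariant set there is a dichotomy: either some finite order of independence gives probability one, or for every $k$ the probability can be made arbitrarily small.

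Our third contribution is a fixed-point algorithm that is sound under bounded independence (Theorem 3). On fine grids it covers every domain that has a pattern and is safe with a margin. We also show that patterns exist on every winning domain if trajectories separate subexponentially. This includes the Dubins vehicle of [11].

Proving termination by prescribing a word of random outcomes goes back to the planners of Arons, Pnueli and Zuck [2] and the patterns of Esparza, Gaiser and Kiefer [5], whose term we borrow. The sufficiency half of Theorem 1 adapts their idea to continuous states. The converse identifies which guarantees a single word can certify. Nazeri et al. [13] study a topological fairness condition that trajectories with additive random noise satisfy almost surely. Leon and Kara [10] treat optimal control under a given stationary dependent noise, and Gao and Kuksin [6] treat long-time behaviour under mixing noise.

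Bounded independence is known to change particular infinite-horizon events. Benjamini, Kozma and Romik [4] construct a bounded random walk with pairwise independent steps. Benjamini, Gurel-Gurevich and Peled [3] show that $k$-wise independent percolation can be made to occur or fail for every $k$. We use the duality with low-degree majorants described in [3]. We know of no earlier criterion for when bounded independence preserves an almost-sure specification of a continuous-state system.

## 2 Controlled Systems with Dependent Noise

### 2.1 Preliminaries

We write $|\cdot|$ for the Euclidean norm and $\nu\ll\nu'$ for absolute continuity. A Borel map of $\mathbb R^d$ is *nonsingular* if preimages of Lebesgue null sets are null. Compositions of such maps are nonsingular. Examples are $C^1$ maps whose Jacobian determinant is nonzero almost everywhere, and piecewise affine maps with invertible pieces. Two words of vectors are *$\eta$-close* if corresponding letters differ by at most $\eta$.

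### 2.2 The system and its noise

We consider
$$x_{t+1}=f(x_t,u_t)+w_t,\qquad x_t\in\mathbb R^d,\quad u_t\in\mathcal U,$$
where $\mathcal U$ is finite and each $w_t$ has law $\mu$. The following is assumed throughout.

**Assumption 1.** Each map $f(\cdot,u):\mathbb R^d\to\mathbb R^d$ is continuous and nonsingular. The law $\mu$ has a density that vanishes outside a bounded open set $O$ and is bounded away from zero on compact subsets of $O$. The target $B\subseteq\mathbb R^d$ is open.

Let $D$ be the closure of $O$. A *noise word* is a finite word over $D$. Noise sequences $\omega=(w_0,w_1,\dots)$ form the compact space $\Omega=D^{\mathbb N}$, with shift $\theta$. We fix a letter $a\in O$.

The law of independent noise is $\mathbb P=\mu^{\mathbb N}$, with expectation $\mathbb E$. For $k\ge1$, let $\mathcal I_k$ be the set of Borel probability measures on $\Omega$ under which any $k$ distinct coordinates have law $\mu^k$. Stationarity is not required.

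### 2.3 Domains and policies

**Definition 1.** A *domain* is a nonempty compact set $K$ together with a cover $(G_u)_{u\in\mathcal U}$ of $K$ by relatively open subsets such that $f(G_u,u)+D\subseteq K$. The input $u$ is *allowed* at $x$ if $x\in G_u$. A run is *allowed* if all its inputs are.

A *policy* chooses $u_t$ as a Borel function of the history $x_0,u_0,\dots,x_t$ and of a random seed that is independent of the noise. It is *admissible* if there are compact sets $C_u\subseteq G_u$ such that it plays $u$ only at states in $C_u$. It *wins* from $s$ under $P$ if the run from $s$ satisfies $\square\lozenge B$, that is, visits $B$ infinitely often, with probability one.

Two kinds of domain are of main interest.

- In an *invariant* domain, $f(K,u)+D\subseteq K$ and $G_u=K$ for all $u$. Every policy is admissible.
- In a *standard* domain, $G_u=\{x\in K: f(x,u)+D\subseteq\operatorname{int}K\}$. A policy is admissible exactly when its possible successor states keep a fixed positive distance from the complement of $K$.

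**Remark 1.** Suppose the algorithm of [11] is run with a noise over-approximation that contains a neighbourhood of $D$. The closure of the region it returns, if nonempty, is then a standard domain, and its refined controller is admissible.

## 3 Problem Definition

**Problem 1 (Sufficient independence).** Given a domain, determine whether there are a finite $k$ and an admissible policy that wins from every state under every $P\in\mathcal I_k$.

**Definition 2.** A nonempty noise word $v$ is a *pattern* of the domain if from every $x\in K$ some allowed run under a prefix of $v$ ends in $B$.

The inputs and the prefix may depend on $x$, but the word $v$ may not.

**Theorem 1.** *Under Assumption 1, every domain satisfies exactly one of the following.*

1. *It has a pattern, of length $L$ say. Then a deterministic finite-memory admissible policy wins from every state under every $P\in\mathcal I_{2L}$.*
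2. *It has no pattern. Then there is a state $s\in K$ with the following property: for every $k$ there is $P\in\mathcal I_k$ under which no admissible policy wins from $s$.*

In the second case the policy may be chosen with full knowledge of $P$.

Now suppose there is only one input, write $f(x)$ for the dynamics, and let $K$ be an invariant domain. For $s\in K$ put
$$V_k(s)=\inf_{P\in\mathcal I_k}P_s(\square\lozenge B).$$

**Problem 2 (Worst-case probability).** Determine $\lim_{k\to\infty}V_k(s)$.

A nonempty compact set $M\subseteq K$ is *invariant* if $f(M)+D\subseteq M$. It is *minimal* if it has no smaller invariant subset. Invariant sets are domains, so they may or may not have patterns. Let $W$ be the union of the minimal sets that have one. Let $K_s$ be the smallest invariant set containing $f(s)+D$.

**Theorem 2.** *Under Assumption 1, consider a system with one input and an invariant domain $K$.*

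1. *There are $c,\gamma>0$ such that for all $s\in K$ and $k\ge1$,*
$$\mathbb P_s(\lozenge W)-ce^{-\gamma k}\ \le\ V_k(s)\ \le\ \mathbb P_s(\lozenge W).$$
2. *We have $V_k(s)=1$ for some $k$ if and only if $K_s$ has a pattern.*

Under independent noise, the satisfaction probability is that of entering a minimal set that meets $B$ (Section 5). So the probability lost in the limit is exactly that of entering a minimal set that meets $B$ but has no pattern.

**A solution outline.** Section 4 proves Theorem 1 by hiding one exact constraint among many noise values. The resulting failure probability is positive but may be tiny. Section 5 proves Theorem 2 by showing that the constraint can be hidden in any of many time blocks, and that a test of bounded degree is insensitive to most blocks.

## 4 Patterns and Trapped States

### 4.1 Progress from a pattern

We begin with a compactness lemma that does not require a common word.

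**Lemma 1.** *Suppose each $x\in K$ comes with a nonempty noise word $v^x$ and an allowed run from $x$, under a prefix of $v^x$, that ends in $B$. Then there are*

- *a number $\eta>0$, compact sets $C_u\subseteq G_u$ covering $K$, and a compact set $B_0\subseteq B$, and*
- *a finite Borel partition $(K_i)$ of $K$, input words $\mathbf u^i$, and noise words $v^i$ chosen among the $v^x$,*

*with the following property. From any state of $K_i$, under any noise word $\eta$-close to $v^i$, the run with inputs $\mathbf u^i$ plays each $u$ only in $C_u$ and ends in $B_0$.*

*Proof.* For a fixed input word, being allowed and ending in $B$ are open conditions on the initial state in $K$ and the noise word. They therefore persist on a compact neighbourhood of $x$ in $K$, for all noise words $\eta_x$-close to $v^x$. Finitely many of these neighbourhoods cover $K$. Take the least of their $\eta_x$ and a partition subordinate to them.

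Consider all runs from these neighbourhoods under these words. The states at which they play $u$ form a compact subset $C_u$ of $G_u$, and their endpoints form a compact subset $B_0$ of $B$. Finally, enlarge the $C_u$ by a compact shrinking of the cover $(G_u)$. ∎

The lemma defines a *round policy*. Divide time into rounds of length $L=\max_i|v^i|$. At the start of a round, find the part $K_i$ containing the state. Follow $\mathbf u^i$ as long as each prescribed input $u$ is played in $C_u$. For the rest of the round, play the first $u$ with $x_t\in C_u$.

This policy is admissible and has finite memory. Under $\mathbb P$, each round reaches $B_0$ with conditional probability bounded away from zero. Hence the policy wins under $\mathbb P$, and for some $c,\gamma>0$ and all $s\in K$,
$$\mathbb P_s(B_0\text{ is not reached by time }t)\le ce^{-\gamma t}.\tag{1}$$

*Proof of Theorem 1(1).* Apply Lemma 1 with every $v^x$ equal to the pattern $v$. Let $A_j$ be the event that the noise in round $j$ is $\eta$-close to $v$. On $A_j$, the round policy visits $B$ during that round or at its end.

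Under $P\in\mathcal I_{2L}$, the $A_j$ are pairwise independent and have the same probability $\beta>0$. By Chebyshev's inequality, the probability that at most $\beta J/2$ of the first $J$ events occur is at most $4/(\beta J)$. So infinitely many occur almost surely. ∎

**Remark 2.** The same policy wins under every stationary ergodic noise with full support in $\Omega$. Indeed, words close to $(va)^L$ then recur almost surely, and this word contains $v$ at every offset modulo $L$. By Theorem 1, a domain that can be won under bounded independence can therefore also be won under all such noises.

### 4.2 Trapped states

For $\omega\in\Omega$, let $T(\omega)$ be the set of states of $K$ from which no allowed run under $\omega$ visits $B$.

**Lemma 2.** *The set $\{(x,\omega):x\in T(\omega)\}$ is closed. If $x\in T(\omega)\cap G_u$, then $f(x,u)+w_0\in T(\theta\omega)$. If there is no pattern, then $T(\omega)\ne\emptyset$ for every $\omega$.*

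*Proof.* Reaching $B$ by an allowed run is an open condition, which gives the first claim. The second follows from the definition. For the third, consider the states that cannot reach $B$ by an allowed run within $L$ steps under $\omega$. These sets are compact and decrease with $L$. They are nonempty because no prefix of $\omega$ is a pattern, and their intersection is $T(\omega)$. ∎

Thus, in the absence of a pattern, $T$ has a closed graph and nonempty compact values. By the Kuratowski–Ryll-Nardzewski theorem [9, Thm. 12.13], it has a Borel selection.

### 4.3 Hiding a constraint in the noise

For a finite measure $\nu$ on $\Omega$ or on $D^n$, let $R_i\nu$ be the measure obtained by replacing coordinate $i$ with a fresh sample from $\mu$. The operators $R_i$ are positive and commute. Write $R_I=\prod_{i\in I}R_i$, and put
$$\Delta_n\nu=\prod_{i<n}(1-R_i)\,\nu=\nu+\sum_{\emptyset\ne I\subseteq\{0,\dots,n-1\}}(-1)^{|I|}R_I\nu .$$
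A bounded Borel function that does not depend on $w_i$, for some $i<n$, integrates to zero against $\Delta_n\nu$. In particular,
$$\int g\,d(\Delta_n\nu)=0\quad\text{if $g$ depends on fewer than $n$ coordinates.}\tag{2}$$
Inclusion–exclusion corrections of this kind are also used for the multistochastic transport problem [7].

**Lemma 3.** *Let $n\ge2$, and let $\nu$ be a finite measure on $\Omega$ with $R_i\nu\ll\mathbb P$ for all $i<n$. Then $\nu\ll P$ for some $P\in\mathcal I_{n-1}$.*

*Proof.* Choose a density $h_i$ of $R_i\nu$ that is finite everywhere and does not depend on $w_i$. The measure $\nu'=(1+\sum_{i<n}h_i)^{-1}\nu$ has the same null sets as $\nu$, and
$$R_i\nu'\le R_i\big((1+h_i)^{-1}\nu\big)=\frac{h_i}{1+h_i}\,\mathbb P\le\mathbb P .$$
Hence $R_I\nu'\le\mathbb P$ for every nonempty $I\subseteq\{0,\dots,n-1\}$. It follows that
$$P=\mathbb P+2^{-n}\Delta_n\nu'\ \ge\ 2^{-n}\nu' .$$
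By (2), $P$ has total mass one and the same marginals as $\mathbb P$ on any $n-1$ coordinates. ∎

The measure $\nu$ may itself be singular with respect to $\mathbb P$. The next lemma constructs such measures by forcing the state at time $n$ to be a prescribed function of the later noise.

Fix an initial state $s$, an integer $n\ge2$, an input word $u_0\dots u_{n-1}$ and a Borel map $y:\Omega\to\mathbb R^d$. Along the resulting run, put
$$z(\omega)=y(\theta^n\omega)-f(x_{n-1},u_{n-1}).$$
This does not depend on $w_{n-1}$. Restrict $\mathbb P$ to the event $\{z\in O\}$ and replace $w_{n-1}$ by $z$. We call the image $\nu$ the *steering measure*.

**Lemma 4.** *We have $x_n=y(\theta^n\omega)$ for $\nu$-almost every $\omega$, and $R_i\nu\ll\mathbb P$ for every $i<n$.*

*Proof.* The first claim holds by construction. Only coordinate $n-1$ was changed, so $R_{n-1}\nu\le\mathbb P$.

Let $i<n-1$. It suffices to show that $\nu(N)=0$ for every $\mathbb P$-null Borel set $N$ that does not depend on $w_i$. Fix all coordinates other than $i$ and $n-1$. For almost every such choice, the section of $N$ in coordinate $n-1$ meets $O$ in a Lebesgue null set. The map $w_i\mapsto z$ is a composition of translations, maps $f(\cdot,u_t)$ and a change of sign, so it is nonsingular. Thus $z$ lies in that null set only for a $\mu$-null set of $w_i$. Fubini's theorem gives $\nu(N)=0$. ∎

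### 4.4 Necessity of a pattern

The remaining difficulty is that the policy might move away from the trapped states before time $n$. We prevent this by starting near a state that is trapped for all allowed inputs.

*Proof of Theorem 1(2).*

**The state.** For $n\ge2$, choose a Borel map $\sigma_n$ with $\sigma_n(\omega)\in T(a^n\omega)$. Choose $s_n\in K$ in the support of the law of $\sigma_n$ under $\mathbb P$. Let $s$ be a cluster point of the sequence $(s_n)$.

**The noise.** Given $k$, choose $n>k$ with $s_n$ so close to $s$ that every input allowed at $s$ is allowed at $s_n$, and
$$a_u:=a+f(s_n,u)-f(s,u)\in O\qquad\text{for all }u\in\mathcal U.$$
For each $\mathbf u=u_0\dots u_{n-1}\in\mathcal U^n$, define a *reference run* by
$$\bar x_0=\sigma_n(\theta^n\omega),\qquad \bar x_{t+1}=f(\bar x_t,u_t)+a .$$
Its endpoint $\bar x_n$ is a Borel function of $\theta^n\omega$. Let $\nu_{\mathbf u}$ be the steering measure from $s$, with inputs $\mathbf u$, to this endpoint. Lemmas 3 and 4 give $P\in\mathcal I_k$ with $\sum_{\mathbf u}\nu_{\mathbf u}\ll P$. No policy has been used so far.

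**Every admissible policy fails.** Let $\pi$ be admissible with sets $C_u$. Choose $\delta>0$ so that every point of $K$ within $\delta$ of $C_u$ lies in $G_u$. For $\rho>0$, let $H_u$ be the event
$$|w_0-a_u|<\rho,\qquad |w_t-a|<\rho\ \ (1\le t\le n-2),\qquad|\sigma_n(\theta^n\omega)-s_n|<\rho .$$
These conditions concern disjoint sets of coordinates, so $\mathbb P(H_u)>0$.

Let $\mathbf u$ be any input word with $u_0$ allowed at $s$, and let $(x_t)$ be its run from $s$. If the differences defining $H_{u_0}$ were all zero, we would have $\bar x_0=s_n$ and $x_t=\bar x_t$ for $1\le t\le n-1$. By continuity and finiteness of $\mathcal U^n$, we can choose $\rho$ so small that, for all such $\mathbf u$, on $H_{u_0}$,
$$\bar x_0\in G_{u_0},\qquad |x_t-\bar x_t|<\delta\ \ (1\le t\le n-1),\qquad \bar x_n-f(x_{n-1},u_{n-1})\in O.\tag{3}$$

Run $\pi$ from $s$ under $\mathbb P$. Its first input depends only on the seed. Hence, for some $\mathbf u$, the event
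$$A=\{\omega\in H_{u_0}\text{ and $\pi$ plays $\mathbf u$ in its first $n$ steps}\}$$
has positive probability. This event does not depend on $w_{n-1}$. By the last condition in (3), it keeps its measure when $\mathbb P$ is replaced by $\nu_{\mathbf u}$.

On $A$ the reference run is allowed. This holds at time $0$ by (3). Inductively, $\bar x_t$ lies in $K$ and within $\delta$ of $x_t\in C_{u_t}$, so it lies in $G_{u_t}$. Lemma 2 now gives $\bar x_n\in T(\theta^n\omega)$.

Under $\nu_{\mathbf u}$ we have $x_n=\bar x_n$. Since $\pi$ plays only allowed inputs, on $A$ it never visits $B$ from time $n$ on. As $\nu_{\mathbf u}\ll P$, this failure has positive probability under $P$. ∎

## 5 The Worst-Case Satisfaction Probability

In this section there is one input and $K$ is invariant. For $m\ge1$, let $\Gamma_m(x)$ be the open set of states reached from $x$ under words in $O^m$. Then $K_x$ is the closure of $\bigcup_m\Gamma_m(x)$.

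We first recall the structure of minimal sets, which is familiar from random maps with bounded noise [1, 15]. Distinct minimal sets are disjoint, and each contains a translate of $O$, so there are finitely many. By compactness, every invariant set contains one. Hence every state can be driven into the interior of a minimal set. Applying (1) with the union of these interiors as the target gives
$$\mathbb P_s(x_t\text{ lies in no minimal set})\le ce^{-\gamma t}.\tag{4}$$

If $M$ is minimal, then $K_x=M$ for all $x\in M$. If $M$ also meets $B$, Lemma 1 shows that $B$ is visited infinitely often $\mathbb P$-almost surely from every state of $M$.

We need three lemmas, proved in the appendix. The first makes steering uniform on a minimal set.

**Lemma 5.** *Let $M$ be a minimal set without a pattern. For every sufficiently large $n$ there is a constant $\kappa_n$ with the following property. For all $x\in M$ and $\omega\in\Omega$, there is a probability measure $\nu$ on $D^n$ such that $\nu$-almost every word drives $x$ into $T(\omega)$, and $R_i\nu\le\kappa_n\mu^n$ for all $i<n$.*

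Let $\mathcal P_k$ be the space of finite sums of continuous functions on $\Omega$, each depending on at most $k$ coordinates. The second lemma is a version for compact spaces of the duality in [3, Prop. 4].

**Lemma 6.** *For every closed $E\subseteq\Omega$ there is $P\in\mathcal I_k$ with*
$$P(E)\ge\inf\{\mathbb Ep:\ p\in\mathcal P_k,\ p\ge\mathbf 1_E\}.$$

The third says that a function in $\mathcal P_k$ is insensitive to most blocks of coordinates. The bound is in $L^1$, because Lemma 6 controls only the mean of $p$.

**Lemma 7.** *Let $p\in\mathcal P_k$, fix $J$ disjoint finite blocks of coordinates, and let $p_j$ be the result of averaging $p$ over block $j$ with respect to $\mu$. Then*
$$\frac1J\sum_j\mathbb E|p-p_j|\le 2\cdot3^k\sqrt{k/J}\ \,\mathbb E|p| .$$

*Proof of Theorem 2(1).*

**Lower bound.** The state $x_k$ depends on $k$ noise values. For $P\in\mathcal I_k$, (4) therefore gives
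$$P_s(x_k\in W)=\mathbb P_s(x_k\in W)\ge\mathbb P_s(\lozenge W)-ce^{-\gamma k}.$$
Choose a pattern for each minimal set in $W$, and let $k$ be at least twice the greatest of their lengths. The proof of Theorem 1(1) shows that almost every run that enters $W$ visits $B$ infinitely often. The finitely many smaller values of $k$ are covered by enlarging $c$.

**Upper bound.** Let $W'$ be the union of the minimal sets without a pattern. By (4), $\mathbb P_s(\lozenge W')=1-\mathbb P_s(\lozenge W)$. We may assume $W'\ne\emptyset$.

Fix $n>k$ and $\kappa_n$ as in Lemma 5, common to all minimal sets in $W'$. Fix also $t_0\ge0$ and $J\ge1$. Put $t_j=t_0+jn$, and for $0\le j<J$ let block $j$ consist of the coordinates $t_j,\dots,t_{j+1}-1$. The event
$$E=\{x_t\notin B\text{ for all }t\ge t_J\}$$
is closed. Let $p\in\mathcal P_k$ satisfy $p\ge\mathbf 1_E$.

Fix $j$ and all coordinates outside block $j$, and suppose $x_{t_j}\in W'$. Take $\nu$ from Lemma 5 for the state $x_{t_j}$ and the sequence $\theta^{t_{j+1}}\omega$. Filling the block with $\nu$-almost any word produces a sequence in $E$. So $\int p\,d\nu\ge1$.

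As a function of the block, $p-p_j$ is a sum of functions of fewer than $n$ coordinates. By (2) and the bound $R_I\nu\le\kappa_n\mu^n$ for nonempty $I$,
$$\Big|\int(p-p_j)\,d\nu\Big|\le\sum_{I\ne\emptyset}\int|p-p_j|\,d(R_I\nu)\le2^n\kappa_n\int|p-p_j|\,d\mu^n .$$
Since $p\ge0$, we conclude that for every value of the coordinates outside the block,
$$\mathbf 1\{x_{t_j}\in W'\}\le p_j+2^n\kappa_n\int|p-p_j|\,d\mu^n .$$
This inequality does not involve $\nu$, so no measurable choice of $\nu$ is needed.

Take expectations and average over $j$. Invariance of $W'$ and Lemma 7 give
$$\mathbb P_s(x_{t_0}\in W')\le\Big(1+2^{n+1}3^k\kappa_n\sqrt{k/J}\Big)\,\mathbb Ep .$$
The specification fails on $E$, so Lemma 6 yields
$$1-V_k(s)\ge\frac{\mathbb P_s(x_{t_0}\in W')}{1+2^{n+1}3^k\kappa_n\sqrt{k/J}} .$$
Let $J\to\infty$ and then $t_0\to\infty$. ∎

*Proof of Theorem 2(2).* The run lies in $K_s$ from time $1$ on. If $K_s$ has a pattern of length $L$, the proof of Theorem 1(1) gives $V_{2L}(s)=1$.

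Suppose $K_s$ has no pattern, and fix $k$. Choose a Borel map $\sigma(\omega)\in T(a^{k+1}\omega)\cap K_s$ and a point $s'$ in the support of its law under $\mathbb P$. Let $y(\omega)\in T(\omega)$ be the state reached from $\sigma(\omega)$ under $a^{k+1}$.

For some $m$, the set $\Gamma_m(s)$ contains a point $s''$ so close to $s'$ that $f(s')+a\in f(s'')+O$. Put $n=m+k+1$. The state reached from $s'$ under $a^{k+1}$ then lies in the open set $\Gamma_n(s)$. Hence $y(\omega)\in\Gamma_n(s)$ with positive probability.

For each point $y\in\Gamma_n(s)$, the first $n-1$ letters satisfy $y-f(x_{n-1})\in O$ with positive probability. The steering measure from $s$ to $y(\theta^n\omega)$ is therefore nonzero, and the specification fails almost everywhere under it. Lemmas 3 and 4 give $V_k(s)<1$. ∎

## 6 Symbolic Synthesis under Bounded Independence

We return to systems with inputs. In the almost sure predecessor of [11], the noise value that makes progress may depend on the current cell. Theorem 1 suggests fixing these values in advance.

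Partition a compact working region $\mathcal S'$ into finitely many Borel cells of diameter at most $h>0$. Represent its complement by a sink. For each cell $\hat x$ and input $u$, let $\Phi(\hat x,u)\supseteq f(\hat x,u)$. We use two kinds of transition, either of which may lead to the sink.

- As in [11], $\overline F(\hat x,u)$ consists of the abstract states meeting $\Phi(\hat x,u)+D$.
- For $b\in D$, $F_b(\hat x,u)$ consists of those meeting $\Phi(\hat x,u)+\{w\in D:|w-b|\le h\}$.

For sets $Y,Z$ of cells, which never contain the sink, define
$$\mathit{Cpre}(Y)=\{\hat x:\exists u\,.\ \overline F(\hat x,u)\subseteq Y\},$$
$$\mathit{Wpre}_b(Y,Z)=\{\hat x:\exists u\,.\ \overline F(\hat x,u)\subseteq Y\ \wedge\ F_b(\hat x,u)\subseteq Z\}.$$
Let $\underline B$ be the set of cells contained in $B$. Given a noise word $v=v_0\dots v_{L-1}$, put
$$Z_L(Y)=\underline B\cap\mathit{Cpre}(Y),\qquad Z_t(Y)=Z_L(Y)\cup\mathit{Wpre}_{v_t}\big(Y,Z_{t+1}(Y)\big)\quad(0\le t<L).$$
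Let $Y_v$ be the greatest fixed point of the monotone map $Y\mapsto Z_0(Y)$.

The refined controller keeps a counter $t$ modulo $L$. If the current cell is in $\mathit{Wpre}_{v_t}(Y_v,Z_{t+1}(Y_v))$, it plays an input witnessing this. Otherwise it plays an input witnessing membership in $\mathit{Cpre}(Y_v)$.

**Theorem 3.** *Under Assumption 1, the following hold.*

1. *From every state in a cell of $Y_v$, this controller stays in $\mathcal S'$ and wins under every $P\in\mathcal I_{2L}$.*
2. *If $K\subseteq\mathcal S'$ is a standard domain with pattern $v$, then $Y_v$ covers $K$ whenever $h$ and the diameters of the sets $\Phi(\hat x,u)$ are small enough.*

*Proof.* (1) We have $Y_v=Z_0(Y_v)\subseteq\mathit{Cpre}(Y_v)$, so the controller is defined on $Y_v$ and never leaves it. In a round whose noise is $h$-close to $v$, the run passes through $Z_0,Z_1,\dots$ until it visits $\underline B$. Such rounds occur infinitely often almost surely, as in Section 4.1.

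(2) Apply Lemma 1 with the word $v$. Choose $\delta>0$ so that the $\delta$-neighbourhood of each $f(C_u,u)+D$ lies in $K$, and that of $B_0$ lies in $B$. Let $Y$ be the set of cells meeting $K$.

For $x\in K$, the lemma gives a run $x=x_0,\dots,x_m\in B_0$ under $v$, with $m\le L$ and $x_t\in C_{u_t}$ for $t<m$. Choose also $u_m$ with $x_m\in C_{u_m}$. Consider all abstract paths with $x\in\hat x_0$ and $\hat x_{t+1}\in F_{v_t}(\hat x_t,u_t)$.

We use uniform continuity of $f$ on $\mathcal S'$ and induction over at most $L$ steps. If $h$ and the diameters of $\Phi$ are small enough, independently of $x$, then each $\hat x_t$ is a cell lying within $\delta$ of $x_t$, and $\Phi(\hat x_t,u_t)$ lies within $\delta$ of $f(x_t,u_t)$. Consequently $\overline F(\hat x_t,u_t)\subseteq Y$ for $t\le m$, and $\hat x_m\in Z_L(Y)\subseteq Z_m(Y)$. Backward induction gives $\hat x_0\in Z_0(Y)$. Thus $Y\subseteq Z_0(Y)$, and so $Y\subseteq Y_v$. ∎

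By Theorem 1, part (2) applies to every standard domain in $\mathcal S'$ on which Problem 1 has a positive answer.

**Remark 3.** The word can be found by sampling. By Lemma 1, every noise word close enough to a pattern is a pattern. So is every word containing a pattern as a factor. If a pattern exists, a word drawn from $\mu^L$ is therefore one, except with probability exponentially small in $L$.

## 7 Examples

### 7.1 A noisy tent map

The following simple test excludes patterns.

**Proposition 1.** *Consider a system with one input. If a nonempty set $Q\subseteq K\setminus B$ satisfies $Q\subseteq f(Q)+w$ for all $w\in D$, then $K$ has no pattern.*

*Proof.* Given a noise word, choose a final state in $Q$ and take successive preimages in $Q$. The resulting run avoids $B$. ∎

Let $f(x)=1-2|x|$ on $[-1,1]$, extended with period $2$. Let $\mu$ be uniform on $[-\frac14,\frac14]$, and let $B=(-2,0)$. The interval $K=[-\frac54,\frac54]$ is invariant.

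It is also minimal. Any invariant subset is mapped into itself by $f$ and contains a nondegenerate subinterval of $[-1,1]$. Some iterate of the tent map takes this subinterval onto $[-1,1]$, and one more noisy step gives all of $K$.

The set $Q=[\frac1{12},\frac7{12}]$ has $f(Q)=[-\frac16,\frac56]$ and satisfies Proposition 1. Theorem 2 now gives
$$\mathbb P_s(\square\lozenge B)=1\quad\text{and}\quad V_k(s)=0\qquad\text{for all }s\in K\text{ and all }k.$$

The algorithm of [11] certifies the first equality. Use a uniform grid on $[-2,2]$ of width at most $\frac1{16}$, with exact images and the exact noise support. The sink is unreachable. For each $x$, the cell of $f(x)$ is a successor of the cell of $x$ in the under-approximating relation. Every cell contains a point whose $f$-orbit enters $(-1,-\frac12)$. Hence the algorithm declares every cell winning. Its guarantee thus needs mutual independence in a strong sense: no finite order gives any positive lower bound on the satisfaction probability.

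### 7.2 The Dubins vehicle

The obstruction above comes from exponential expansion. Without such expansion, independent and boundedly independent noise give the same winning domains.

**Proposition 2.** *Suppose that for every $\Lambda>0$ there is $c_\Lambda$ such that, for all $t$ and all input and noise words of length $t$, the map $x_0\mapsto x_t$ is $c_\Lambda e^{\Lambda t}$-Lipschitz. If from every state of a domain some admissible policy wins under $\mathbb P$, then the domain has a pattern.*

*Proof.* Lemma 1 applies, and its round policy satisfies (1). Choose $\delta>0$ so that points within $\delta$ of $B_0$ lie in $B$, and points of $K$ within $\delta$ of $C_u$ lie in $G_u$. Fix $\Lambda<\gamma/d$.

Take a net in $K$ of mesh less than $\delta e^{-\Lambda t}/c_\Lambda$, with $O(e^{d\Lambda t})$ points. For large $t$, a union bound and (1) give a noise word of length $t$ under which the round policy brings every net point to $B_0$.

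From any other state, copy the inputs used at a nearest net point. The two runs stay within $\delta$ of each other. By induction the copied inputs are allowed, and the run reaches $B$. ∎

The proposition covers the affine systems $f(x,u)=Ax+b_u$ with $A$ invertible and of spectral radius at most one.

It also covers the Dubins vehicle of [11], for noise satisfying Assumption 1. Under common inputs and noise, the difference of two headings is constant, and the difference of the positions grows at most linearly in time. The Jacobian determinant is one. Thus every domain that the vehicle can win admissibly under independent noise can also be won under some finite order of independence, possibly by another controller.

### 7.3 The Van der Pol oscillator

The other case study of [11] has
$$f(x)=Ax-0.1\,(0,\,x_1^2x_2),\qquad A=\begin{pmatrix}1&0.1\\-0.1&1.1\end{pmatrix}.$$
Its Jacobian determinant is a nonzero polynomial, so $f$ is nonsingular. The norm $\|x\|=(x_1^2-x_1x_2+x_2^2)^{1/2}$ satisfies $\|Ax\|=\sqrt{1.11}\,\|x\|$. Let $Q=\{\|x\|\le\frac13\}$ and $D=[-r,r]^2$, with $0<r\le0.005$.

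For $x,y\in Q$ and $w\in D$ we have $|x_i|\le2/(3\sqrt3)$ and $\|w\|\le\sqrt3\,r$. Hence
$$\|y-w+0.1\,(0,x_1^2x_2)\|\le\tfrac13+0.0087+0.0058<\tfrac13\sqrt{1.11}.$$
So $x\mapsto A^{-1}\big(y-w+0.1\,(0,x_1^2x_2)\big)$ maps $Q$ into itself. By Brouwer's theorem it has a fixed point, which satisfies $f(x)+w=y$.

By Proposition 1 and Theorem 1, no finite order of independence suffices on a domain containing $Q$, for any open target disjoint from $Q$. This estimate does not reach the amplitude $r=0.02$ used in [11], and we make no claim for that value.

### 7.4 A stable linear system

Even when a finite order suffices, it can be large. Let $f(x)=x/2$, let $\mu$ be uniform on $[-1,1]$, and take $K=[-2,2]$ and $B=(2-2^{-m},\infty)$. The word consisting of $m+3$ ones is a pattern, so order $2m+6$ suffices.

Conversely, a visit to $B$ after time $m$ requires the preceding $m+1$ noise values to be positive. Take independent blocks of $k+1$ uniform values, each conditioned to have a negative product. This noise is $k$-wise independent and has at most $2k$ consecutive positive values. If $2k\le m$, the specification fails almost surely. The least sufficient order therefore lies between $m/2$ and $2m+6$, and the factor relating it to the pattern length in Theorem 1 cannot be improved by more than a constant.

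## 8 Future Work

Three questions remain open. First, Theorem 2 concerns systems without inputs. With inputs, we do not know whether the limiting optimal value is the maximal probability of reaching a domain with a pattern. Second, our necessity proof uses the margin in the definition of admissibility, and a criterion for policies without a margin is missing. Finally, for parity specifications, dependent noise might avoid some priorities while forcing others to recur, which would call for a richer notion of pattern.

## A Appendix

### A.1 Proof of Lemma 5

**Step 1: reachability in a fixed number of steps.** We use the following observation. If $x'$ lies in the closure of a set reachable from $x$, then $f(x')+a$ is exactly reachable from $x$. Indeed, reach a point $x''$ close to $x'$ and use the letter $a+f(x')-f(x'')\in O$.

Fix $o\in f(M)+a$. By minimality and the observation, every $x\in M$ has $o\in\Gamma_m(x)$ for some $m$. For fixed $m$ this is an open condition on $x$, since the last letter can be adjusted. By compactness, $m$ can be bounded uniformly in $x$.

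In particular $o\in\Gamma_\ell(o)$ for some $\ell\ge1$, so $\Gamma_m(o)\subseteq\Gamma_{m+\ell}(o)$ for all $m$. For $j\in\mathbb Z/\ell\mathbb Z$, put
$$M_j=\operatorname{cl}\bigcup_{m\equiv j}\Gamma_m(o),\qquad Q_j=f(M_{j-1})+a .$$
The compact sets $M_j$ cover $M$ and satisfy $f(M_j)+D\subseteq M_{j+1}$. By the observation, the compact set $Q_j$ is covered by the increasing open sets $\Gamma_m(o)$ with $m\equiv j$. It is therefore contained in all but finitely many of them. Passing through $o$, we obtain, for all sufficiently large $n$,
$$\text{every }x\in M\text{ has an index }j\text{ with }Q_j\subseteq\Gamma_n(x).\tag{5}$$
Fix such an $n\ge2$.

**Step 2: every $Q_j$ contains trapped states.** Suppose $T(\omega)\cap M_j=\emptyset$ for some $\omega$ and $j$. By compactness, some prefix $v$ of $\omega$ drives every state of $M_j$ through $B$. Lengthen $v$ so that $|v|\equiv1\pmod\ell$. Under $v^\ell$, every run in $M$ is in $M_j$ at the start of one of the copies of $v$. Then $v^\ell$ is a pattern of $M$, a contradiction.

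Hence $T(a\omega)$ meets $M_{j-1}$ for all $\omega$ and $j$. By Lemma 2, $T(\omega)$ meets $Q_j$.

**Step 3: a locally uniform steering measure.** Let $y^*\in\Gamma_n(x^*)$. Apply Lemma 4 from $x^*$ with the constant map $y^*$, and keep the first $n$ coordinates. This gives a nonzero measure $\nu^*$ on $O^n$, carried by words that drive $x^*$ to $y^*$. The marginal obtained by deleting coordinate $i$ has a finite Lebesgue density $g_i$.

Restrict $\nu^*$ to the words in $H^n$ on which all $g_i$ are at most $c'$. For a large enough compact set $H\subset O$ and constant $c'$, the restriction is nonzero. Normalize it. Its marginals on $n-1$ coordinates have bounded Lebesgue densities.

For $(x,y)$ near $(x^*,y^*)$, translate the first letter by $f(x^*)-f(x)$ and the last by $y-y^*$. The resulting measure $\nu$ is carried by words that drive $x$ to $y$. Its letters lie in a fixed compact subset of $O$, and the bounds on the Lebesgue densities are unchanged. The density of $\mu$ is bounded below on that compact set. Hence $R_i\nu\le\kappa\mu^n$ for all $i<n$, with $\kappa$ uniform on a neighbourhood of $(x^*,y^*)$.

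**Step 4: compactness.** For $x^*\in M$, take $j$ from (5). By Step 3 and compactness of $Q_j$, one constant works for all $y\in Q_j$ and all $x$ in a neighbourhood of $x^*$. By Step 2, we may choose $y\in Q_j\cap T(\omega)$. Finitely many of these neighbourhoods cover $M$, and we let $\kappa_n$ be the largest of their constants. ∎

### A.2 Proof of Lemma 6

For bounded $g:\Omega\to\mathbb R$, put
$$N(g)=\inf\{\mathbb Ep:\ p\in\mathcal P_k,\ p\ge g\}.$$
This functional is finite and sublinear. By the Hahn–Banach theorem, there is a linear functional $\psi\le N$ with $\psi(\mathbf 1_E)=N(\mathbf 1_E)$.

If $g\le0$, then $\psi(g)\le N(g)\le0$, so $\psi$ is positive. For $p\in\mathcal P_k$ we have $N(\pm p)=\pm\mathbb Ep$, so $\psi(p)=\mathbb Ep$. By the Riesz representation theorem, $\psi$ is given on continuous functions by a probability measure $P$, and $P\in\mathcal I_k$.

Every continuous $g\ge\mathbf 1_E$ satisfies $\int g\,dP=\psi(g)\ge\psi(\mathbf 1_E)$. Since $E$ is closed, the infimum of these integrals is $P(E)$. ∎

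### A.3 Proof of Lemma 7

We use Bonami's lemma [8], [14, Ch. 9]: a real function $g$ of degree at most $k$ on $\{\pm1\}^J$, with the uniform measure, satisfies $\|g\|_4\le3^{k/2}\|g\|_2$. Together with Hölder's inequality $\|g\|_2\le\|g\|_1^{1/3}\|g\|_4^{2/3}$, this gives
$$\|g\|_2\le3^k\|g\|_1 .$$

Let $\omega,\omega'$ be independent with law $\mathbb P$. For $\epsilon\in\{\pm1\}^J$, form $\omega^\epsilon$ from $\omega$ by taking block $j$ from $\omega'$ whenever $\epsilon_j=-1$. For fixed $\omega,\omega'$, the function $g(\epsilon)=p(\omega^\epsilon)$ has degree at most $k$.

Let $\epsilon^{(j)}$ be $\epsilon$ with sign $j$ reversed. Parseval's identity gives
$$\sum_j\mathbb E_\epsilon\big|g(\epsilon)-g(\epsilon^{(j)})\big|^2=4\sum_S|S|\,\hat g(S)^2\le4k\|g\|_2^2 .$$
By the Cauchy–Schwarz inequality,
$$\frac1J\sum_j\mathbb E_\epsilon\big|g(\epsilon)-g(\epsilon^{(j)})\big|\le2\sqrt{k/J}\,\|g\|_2\le2\cdot3^k\sqrt{k/J}\,\|g\|_1 .$$

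Now average over $\omega$ and $\omega'$. On the right, $\|g\|_1$ averages to $\mathbb E|p|$. For each $\epsilon$, the pair $(\omega^\epsilon,\omega^{\epsilon^{(j)}})$ consists of a sample of $\mathbb P$ and the same sample with block $j$ independently redrawn. By Jensen's inequality, the $j$-th term on the left averages to at least $\mathbb E|p-p_j|$. ∎
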